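# Diminishing Returns of Evidence, Sequential Inference and the Decision to Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure an inquiry by the expected total variation distance $M$ between prior and posterior. This is the most that the inquiry can gain in any decision with unit stakes. For any number of classes, any prior and any conditionally independent clues, we construct an explicit submodular function $F$ such that

$$\alpha F(A)\le M(A),\qquad M(\sigma)\le \beta\,\mathbb E\,F(S).$$

Here $A$ is any fixed set of clues, $\sigma$ is any sequential strategy, $S$ is the random set it examines, and $\alpha,\beta>0$ are absolute constants. Up to a constant factor, evidence therefore has diminishing returns, and a single checklist written in advance matches the best sequential strategy at every budget. Three exact results accompany this law. Stopping is optimal in every decision with unit stakes once no clue is expected to move the posterior by more than half its cost, and one half is sharp. For a yes-or-no hypothesis with prior at most $1/2$, two bodies of evidence are guaranteed to be substitutes precisely when the prior and their joint expected posterior sum to at least 1. Finally, we characterize all decision problems in which returns always diminish exactly.

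## 1. Glossary of Terms

**Table 1. Notation**

| Term | Notation | Meaning |
|---|---|---|
| Class | $\theta\in\{1,\dots,k\}$ | The unknown truth |
| Prior, posterior | $\phi,\ \rho$ | Beliefs before and after the inquiry |
| Clue | $e$ | A test with outcome law $P_i^e$ in class $i$ and cost $c_e>0$ |
| Strategy | $\sigma$ | A rule for choosing the next clue or stopping |
| Examined set | $S$ | The random set of clues that $\sigma$ uses |
| Distance | $d(P,Q)$ | $\frac12\sum_x\lvert P(x)-Q(x)\rvert$ |
| Movement | $M(\sigma)$ | $\mathbb E\,d(\rho,\phi)$ |
| Submodular function | $F$ | One for which $F(A\cup\{e\})-F(A)$ never increases as $A$ grows |

## 2. Evidence and the Question of Enough

Balayla [1] showed that the prior-to-posterior curve of a binary test bends most sharply where $\phi+\rho=1$. He proposed this *information threshold* as the point after which more evidence adds little, and illustrated it with successive clues to a stranger's marital status. The calculation concerns one test under a varying prior. The proposal concerns everything an investigator might go on to learn, and it requires a law of diminishing returns.

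Such a law faces two obstacles. Clues that are nearly useless separately can be decisive together. An investigator can also choose each question in the light of earlier answers, and with many classes this can be very powerful. We show that, for the movement of the posterior as a whole, the two effects together are worth only a constant factor.

## 3. Diminishing Returns as a Guide to Stopping

Radner and Stiglitz [2] showed that the value of information need not be concave in its quantity. Substitutes and complements among signals are studied in [3, 4]. The main positive result is that Shannon information is submodular on fixed sets of conditionally independent clues [5]. Sequential guarantees need more, such as adaptive submodularity [6] or factors depending on the noise and the number of classes [7].

Constant-factor comparisons between sequential and fixed designs are known for submodular objectives with independent outcomes [8]. We borrow from that work the idea of using a random path of the strategy as a fixed design. Our outcomes, however, are correlated through the unknown class.

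For two classes, the distance between the laws of a sequential record can be estimated through Hellinger distances [9, 10]. Such estimates determine total variation only up to a square root, and this loss already occurs for product laws [11]. We avoid it with square functions and standard devices of decoupling theory [12, 13]. An argument about triples of classes then removes all dependence on $k$.

## 4. Bayes' Theorem with Many Clues

### 4.1 Sequential inquiry

There are finitely many clues, each with finitely many outcomes. They are independent given $\theta$. A repeatable test is listed several times. A strategy chooses an unused clue, or stops, on the basis of the outcomes so far. It may also toss coins, which we include in its record. The posterior is

$$\rho_i\ \propto\ \phi_i\prod_{e\in S}P_i^e(x_e).$$

Let $P_i^\sigma$ be the law of the record in class $i$, with expectation $\mathbb E_i$. Put $\bar P^\sigma=\sum_i\phi_iP_i^\sigma$ and $\mathbb E=\sum_i\phi_i\mathbb E_i$. Bayes' theorem gives

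$$M(\sigma)=\sum_i\phi_i\,d(P_i^\sigma,\bar P^\sigma).$$

By convexity and the triangle inequality,

$$M(\sigma)\le\sum_{i,j}\phi_i\phi_j\,d(P_i^\sigma,P_j^\sigma)\le 2M(\sigma).\tag{1}$$

We write $M(A)$ and $M(e)$ when the strategy examines a fixed set $A$ or a single clue $e$.

### 4.2 Decisions

A decision problem assigns a finite loss $\ell(a,i)\ge0$ to each action $a$ and class $i$. Its Bayes risk is

$$U(w)=\inf_a\sum_i w_i\,\ell(a,i),\qquad w\in[0,\infty)^k.$$

This function is concave, continuous, nondecreasing and homogeneous of degree one. The *gain* of a strategy is $U(\phi)-\mathbb E\,U(\rho)$.

The problem has *unit stakes* if $|\ell(a,i)-\ell(a,j)|\le1$ for all $a,i,j$. Then $|U(\rho)-U(\phi)|\le d(\rho,\phi)$, so the gain is at most $M(\sigma)$. Equality holds in the *betting problem*, whose actions are sets $T$ of classes and whose loss is $1+\phi(T)-\mathbf 1_T(i)$. There $U(\rho)=1-d(\rho,\phi)$. Thus $M(\sigma)$ is exactly the largest gain of $\sigma$ over all problems with unit stakes.

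## 5. Properties of the Information Curve

Fix classes $i,j$ and a clue $e$. On the outcomes possible in either class, put

$$r_e=\frac{P_i^e+P_j^e}{2},\qquad \Delta_e=\frac{P_i^e-P_j^e}{P_i^e+P_j^e}\in[-1,1].$$

The strength of the clue at resolution $t\in(0,1]$ is

$$q_e^{ij}(t)=\sum_x r_e(x)\min\{1,\Delta_e(x)^2/t^2\}.$$

We let strengths add until they saturate, separately for each pair of classes and each resolution:

$$f_{ij}(A)=\int_0^1\min\Big\{1,\sum_{e\in A}q_e^{ij}(t)\Big\}\,dt,\qquad F(A)=\sum_{i,j}\phi_i\phi_jf_{ij}(A).$$

Each integrand is a nondecreasing concave function of a sum of nonnegative terms. Hence $f_{ij}$ and $F$ are nondecreasing and submodular, and they vanish on the empty set.

**Theorem 1.** *There are absolute constants $\alpha,\beta>0$ such that, for every number of classes, every prior, every family of clues, every fixed set $A$ and every strategy $\sigma$,*

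$$\boxed{\ \alpha F(A)\le M(A),\qquad M(\sigma)\le\beta\,\mathbb E\,F(S).\ }$$

*In particular, $\alpha F(A)\le M(A)\le\beta F(A)$, and*

$$M(\sigma)\le\frac{\beta}{\alpha}\sum_A\mathbb P(S=A)\,M(A).\tag{2}$$

The sum in (2) has a simple meaning. Run the strategy on an unrelated case drawn from the same prior, note the questions it asks, and put those questions to the case at hand. This borrowed questionnaire achieves a fixed fraction of the movement of the tailored one.

### 5.1 Proof of Theorem 1

Both sides of the upper bound are averages over the strategy's coins, so we may assume that $\sigma$ is deterministic. We will use the elementary estimate

$$\min\{1,\sqrt s\}\le\int_0^1\min\{1,s/t^2\}\,dt\le2\min\{1,\sqrt s\}.\tag{3}$$

**Step 1. Two classes.** We show that there is an absolute constant $K$ such that every strategy satisfies

$$d(P_i^\sigma,P_j^\sigma)\le K\,\mathbb E_{ij}f_{ij}(S),\qquad \mathbb E_{ij}=\tfrac12(\mathbb E_i+\mathbb E_j).\tag{4}$$

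Assume $i\ne j$ and give each of the two classes probability $1/2$. Let $X_n$ be the posterior of $i$ minus that of $j$ after $n$ clues, held constant once the strategy stops. This is a martingale in $[-1,1]$ with $X_0=0$. Its final value satisfies

$$\mathbb E_{ij}|X_\infty|=d(P_i^\sigma,P_j^\sigma).$$

Write $\xi_n=X_n-X_{n-1}$ and $s=\sum_n\xi_n^2$. Davis's inequality [12] states that every real martingale starting at zero satisfies $\mathbb E\max_n|X_n|\le C_0\,\mathbb E(\sum_n\xi_n^2)^{1/2}$, with $C_0$ absolute.

Apply it to $X$ stopped when the running sum of squares first reaches 1. Since $|\xi_n|\le2$, the stopped sum is at most $5\min\{1,s\}$. The stopped value equals $X_\infty$ unless $s\ge1$, and $|X_\infty|\le1$. Therefore

$$d(P_i^\sigma,P_j^\sigma)\le(\sqrt5\,C_0+1)\,\mathbb E_{ij}\min\{1,\sqrt s\}.\tag{5}$$

Suppose that $X_{n-1}=z$ and the next clue is $e$. Outcome $x$ then has probability $r_e(x)(1+z\Delta_e(x))$, and it gives

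$$\xi_n=\frac{(1-z^2)\Delta_e(x)}{1+z\Delta_e(x)}.$$

Fix $t$. Put $Z_n=\min\{1,\xi_n^2/t^2\}$ and $p_n=q_e^{ij}(t)$, with $p_n=0$ after stopping. The number $p_n$ is known before the $n$th outcome. Since $(1-z^2)/2\le1+z\Delta_e\le2$, the conditional mean of $Z_n$ is at most $2p_n$. Moreover,

$$\min\{1,s/t^2\}\le\sum_nZ_n\,\mathbf 1\{p_1+\dots+p_n\le1\}+\mathbf 1\Big\{\sum_np_n>1\Big\}.$$

The indicator multiplying $Z_n$ is also known before the $n$th outcome. Taking expectations gives

$$\mathbb E_{ij}\min\{1,s/t^2\}\le3\,\mathbb E_{ij}\min\Big\{1,\sum_{e\in S}q_e^{ij}(t)\Big\}.$$

Integrate over $t$ and use (3) and (5). This proves (4) with $K=3(\sqrt5\,C_0+1)$.

**Step 2. Three classes.** Averaging (4) does not prove the theorem, because the set $S$ in (4) is generated by one of the two classes being compared. We need it to be generated by an independent class.

Take any three classes, with repetitions allowed, and label them $1,2,3$. Put

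$$f^{(1)}=f_{23},\qquad f^{(2)}=f_{13},\qquad f^{(3)}=f_{12},\qquad y=\sum_{b=1}^3\mathbb E_bf^{(b)}(S).$$

We claim that

$$d(P_1^\sigma,P_2^\sigma)\le10Ky.\tag{6}$$

Let $D=f^{(1)}+f^{(2)}+f^{(3)}$ and $\varepsilon=1/(4K)$. Define a strategy $\tau$ that follows $\sigma$, but halts instead of examining a clue that would raise $D$ above $\varepsilon$. Let $\mathcal H$ be the event of such a halt. Let $S'$ be the set examined by $\tau$, and let $S''$ be $S'$ together with the refused clue, if there is one. Then $S'\subseteq S''\subseteq S$, and both $S''$ and $\mathcal H$ are determined by the record of $\tau$.

Define

$$g^{(b)}=\begin{cases}f^{(b)}(S'')&\text{off }\mathcal H,\\[2pt] \varepsilon f^{(b)}(S'')/D(S'')&\text{on }\mathcal H,\end{cases}\qquad g=\sum_bg^{(b)}.$$

These are functions of the record of $\tau$, and

$$0\le g^{(b)}\le\min\{\varepsilon,f^{(b)}(S)\},\qquad D(S')\le g,\qquad \varepsilon\mathbf 1_{\mathcal H}\le g.$$

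Let $m=\max_a\mathbb E_ag$ and $\delta=\max_{a,b}d(P_a^\tau,P_b^\tau)$. Step 1, applied to $\tau$, gives $\delta\le Km$. Since $g^{(b)}$ takes values in $[0,\varepsilon]$, for $a\ne b$ we have

$$\mathbb E_ag^{(b)}\le\mathbb E_bg^{(b)}+\varepsilon\delta.$$

Summing over $b$ and maximizing over $a$ gives

$$m\le y+2\varepsilon\delta\le y+m/2.$$

Hence $m\le2y$.

Now couple the records of $\tau$ in classes 1 and 2 so that they differ with probability at most $\delta$. If they agree and $\mathcal H$ does not occur, the records of $\sigma$ agree too. Thus

$$d(P_1^\sigma,P_2^\sigma)\le\delta+\mathbb P_1(\mathcal H)\le Km+m/\varepsilon=5Km\le10Ky.$$

This proves (6).

Draw the three classes independently from $\phi$. Each of the three terms of $y$ then averages to $\mathbb E\,F(S)$. By (1), the upper bound holds with $\beta=30K$.

**Step 3. Fixed sets.** Fix $i,j,A$, and put $\delta=d(P_i^A,P_j^A)$. In this step the outcomes are drawn independently from the laws $r_e$, and $\mathsf E$ denotes the corresponding expectation. Let $s=\sum_{e\in A}\Delta_e^2$.

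Independent variables $Z_e\in[0,1]$ satisfy

$$\mathsf E\min\Big\{1,\sum_e Z_e\Big\}\ge1-\prod_e(1-\mathsf EZ_e)\ge\tfrac12\min\Big\{1,\sum_e\mathsf EZ_e\Big\}.$$

Take $Z_e=\min\{1,\Delta_e^2/t^2\}$, integrate over $t$ and use (3). We obtain

$$f_{ij}(A)\le4\,\mathsf E\min\{1,\sqrt s\}.\tag{7}$$

For $T\subseteq A$, let $L_T=\prod_{e\in T}(1+\Delta_e/2)$. Consider the operation that keeps an outcome with probability $1/4$ and otherwise redraws it from $\frac23P_i^e+\frac13P_j^e$. It sends $P_i^e$ to $r_e(1+\Delta_e/2)$ and $P_j^e$ to $r_e$. Applying it independently to the clues in $T$, and discarding the others, cannot increase distance. Hence

$$\mathsf E|L_T-1|\le2\delta.$$

Choose $T$ uniformly at random, independently of the outcomes, and set $Y=\log L_T-\log L_{A\setminus T}$. Since $\min\{1,|\log L|\}\le2|L-1|$,

$$\mathsf E\min\{1,|Y|\}\le8\delta.$$

Given the outcomes, $Y$ is the sum of the numbers $\log(1+\Delta_e/2)$ with independent fair signs. These numbers have absolute values at least $|\Delta_e|/3$. The fourth moment of such a sum is at most three times the square of its variance. The Paley–Zygmund inequality therefore gives $|Y|\ge\sqrt s/6$ with conditional probability at least $3/16$. It follows that

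$$\tfrac1{32}\,\mathsf E\min\{1,\sqrt s\}\le8\delta.$$

With (7), this yields $f_{ij}(A)\le1024\,\delta$. Averaging over $i,j$ and using (1) proves the lower bound with $\alpha=1/2048$. **Q.E.D.**

### 5.2 One checklist for every budget

List the clues greedily, each time adding the clue with the largest increase in $F$ per unit cost. Let $A_n$ consist of the first $n$ clues, and let $c(A_n)$ be their total cost. The *information curve* $\Phi$ joins the points $(c(A_n),F(A_n))$ by straight segments and is constant after the last one. By submodularity it is concave. It is also easy to compute, because the integrand defining $f_{ij}$ is piecewise of the form $u+v/t^2$.

**Corollary.** *Let $M^*(B)$ be the largest movement among strategies of expected cost at most $B$. For every $B\ge0$,*

$$\alpha\,\Phi(B)\le M^*(B)\le2\beta\,\Phi(B).$$

*The lower bound is achieved by reading down the list, with at most one coin toss to decide on the last clue.*

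*Proof.* Suppose that $B$ lies on the segment of slope $\lambda$ beginning at $c(A_n)$. By submodularity and the greedy choice, every set satisfies $F(S)\le F(A_n)+\lambda c(S)$. Concavity gives $\lambda B\le\Phi(B)$, so $\mathbb E\,F(S)\le2\Phi(B)$. Conversely, a suitable coin toss between $A_n$ and $A_{n+1}$ has expected cost $B$ and expected $F$-value $\Phi(B)$. Beyond the last point, use all the clues. Theorem 1 gives both bounds. **Q.E.D.**

### 5.3 When is it safe to stop?

For the decision to stop we can find the best constant. The current belief serves as $\phi$, so the following rule applies at any stage of an inquiry.

**Theorem 2.** *Every strategy satisfies*

$$M(\sigma)\le2\,\mathbb E\sum_{e\in S}M(e).$$

*Consequently, if $2M(e)\le c_e$ for every unused clue, then no strategy gains more than its expected cost in any problem with unit stakes. In neither statement can 2 be replaced by a smaller absolute constant.*

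In the other direction, if $M(e)>c_e$ for some clue, then stopping is a mistake in the betting problem.

### 5.4 Proof of the stopping bound

Define

$$G(\rho)=1-\sum_{i,j}\min\{\rho_i\phi_j,\rho_j\phi_i\}=\tfrac12\sum_{i,j}|\rho_i\phi_j-\rho_j\phi_i|.$$

Then $G(\phi)=0$. Moving the sum over $j$ inside the absolute value shows that $G(\rho)\ge d(\rho,\phi)$.

Suppose that clue $e$ is examined at belief $\rho$ and leads to belief $\rho'$. The numbers $\mu_{ij}=\min\{\rho_i\phi_j,\rho_j\phi_i\}$ are symmetric and satisfy $\sum_j\mu_{ij}\le\phi_i$. Conditionally on the record so far,

$$\mathbb E[1-G(\rho')]=\sum_{i,j}\sum_x\min\{\rho_i\phi_jP_i^e(x),\ \rho_j\phi_iP_j^e(x)\}\ge\sum_{i,j}\mu_{ij}\big(1-d(P_i^e,P_j^e)\big).$$

Let $\bar P^e=\sum_i\phi_iP_i^e$. By the triangle inequality, the expected increase in $G$ is at most

$$\sum_{i,j}\mu_{ij}\,d(P_i^e,P_j^e)\le2\sum_i\phi_i\,d(P_i^e,\bar P^e)=2M(e).$$

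Summing over the steps proves the bound. The next subsection proves sharpness.

### 5.5 The Line-Up Thought Experiment

A culprit is one of $k=n^2$ equally likely suspects. Two kinds of clue are available.

* For any line-up of $s\ge2$ suspects, a witness clears a uniformly chosen innocent member. Under the prior the outcome is uniform on the line-up, so this clue has movement $(s/k)(1/s)=1/k$.
* Any one suspect can be tested conclusively. This clue has movement at most $2/k$.

A detective divides the suspects into $n$ groups of size $n$. She reduces the first group to one person with $n-1$ successive line-ups and tests that person. If the test is negative, she moves to the next group.

She always finds the culprit, and she handles $(n+1)/2$ groups on average. Thus

$$M(\sigma)=1-\frac1{n^2},\qquad\mathbb E\sum_{e\in S}M(e)\le\frac{(n+1)^2}{2n^2}.$$

The first quantity tends to 1 and the second bound tends to $1/2$. If $c_e=\lambda M(e)$ with $\lambda<2$, her strategy is therefore profitable in the betting problem for large $n$. This completes the proof of Theorem 2. **Q.E.D.**

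The example also shows why the choice of $M$ matters. A line-up carries $(s/k)\log\frac{s}{s-1}\le2/k$ nats of Shannon information, and a conclusive test carries at most $(1+\log k)/k$. By subadditivity [5], any set the detective might examine carries at most 4 nats when used as a fixed questionnaire. Her strategy obtains $\log k$. So (2) fails for Shannon information. By Fano's inequality, it also fails for the probability of naming the culprit.

## 6. The Threshold $\phi+\rho=1$

Consider two classes, a hypothesis $H$ and its negation. In this section $\phi$ and $\rho$ are the scalar probabilities of $H$. Take two conditionally independent bodies of evidence, each of which may contain many clues. Let $\rho_1,\rho_2,\rho_{12}$ be the posteriors after the first, the second and both. For each of them write

$$\bar\rho=\mathbb E[\rho\mid H],\qquad g=\bar\rho-\phi.$$

Thus $g$ is the expected gain in confidence when $H$ is true. The two bodies are *substitutes* if $g_{12}\le g_1+g_2$.

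**Theorem 3.** *If $0<\phi\le1/2$, then*

$$g_{12}-g_1-g_2\ \le\ \frac{g_1g_2}{\phi(1-\phi)}\,\big(1-\phi-\bar\rho_{12}\big),$$

*with equality for binary tests whose true positive rate is 1. Hence the two bodies are substitutes whenever $\phi+\bar\rho_{12}\ge1$. For every value of $\bar\rho_{12}$ in $(\phi,1-\phi)$, some pair fails to be substitutes.*

**Table 2. Two identical tests with true positive rate 1, at prior 0.1**

| True negative rate | $\bar\rho_1$ | $\bar\rho_{12}$ | First gain | Second gain | $\phi+\bar\rho_{12}$ |
|---|---|---|---|---|---|
| 2/3 | 0.25 | 0.500 | 0.15 | 0.250 | 0.600 |
| 8/9 | 0.50 | 0.900 | 0.40 | 0.400 | 1.000 |
| 26/27 | 0.75 | 0.988 | 0.65 | 0.238 | 1.088 |

For symmetric evidence at $\phi=1/2$, subadditivity is known from reconstruction on trees [14]. The merging formula that opens the proof is used there too.

### 6.1 Proof of Theorem 3

Relative to the product of their marginal laws, the two outcomes have joint density

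$$J(\rho_1,\rho_2)=1+\frac{(\rho_1-\phi)(\rho_2-\phi)}{\phi(1-\phi)}.$$

Bayes' theorem gives

$$\rho_{12}=\frac{\rho_1\rho_2}{\phi J},\qquad1-\rho_{12}=\frac{(1-\rho_1)(1-\rho_2)}{(1-\phi)J}.$$

Every posterior also satisfies $\mathbb E[\rho(1-\rho)]=\phi(1-\bar\rho)$ and $\bar\rho\ge\phi$.

If $\bar\rho_1$ or $\bar\rho_2$ equals 1, then $\bar\rho_{12}=1$ and the claimed inequality is an equality. Otherwise, reweight the marginal law of each $\rho_a$, for $a=1,2$, by $\rho_a(1-\rho_a)$ and normalize. Let $\hat\rho_a$ be the new mean, and let $\hat{\mathbb E}$ denote expectation under the product of the two new laws. The preceding identities and Jensen's inequality give

$$1-\bar\rho_{12}=\frac{(1-\bar\rho_1)(1-\bar\rho_2)}{1-\phi}\,\hat{\mathbb E}\frac1J\ \ge\ \frac{(1-\bar\rho_1)(1-\bar\rho_2)}{(1-\phi)\,J(\hat\rho_1,\hat\rho_2)}.$$

Two more applications of Jensen's inequality give

$$\hat\rho_a=\frac{\mathbb E[\rho_a(1-\rho_a)\mid H]}{1-\bar\rho_a}\le\bar\rho_a$$

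and

$$\hat\rho_a=\frac{\mathbb E[\rho_a^2\mid\neg H]}{\mathbb E[\rho_a\mid\neg H]}\ge\mathbb E[\rho_a\mid\neg H]=\phi-\frac{\phi}{1-\phi}\,g_a.$$

Since $\phi\le1/2$, we have $|\hat\rho_a-\phi|\le g_a$. Therefore

$$(1-\bar\rho_{12})\Big(1+\frac{g_1g_2}{\phi(1-\phi)}\Big)\ge\frac{(1-\phi-g_1)(1-\phi-g_2)}{1-\phi}.$$

Expanding both sides gives the stated inequality.

For a test with true positive rate 1, the reweighted law is concentrated at $\bar\rho_a$, so every step is an equality. Varying the common true negative rate of two such tests produces every $\bar\rho_{12}\in(\phi,1)$, with $g_1,g_2>0$. **Q.E.D.**

## 7. Which Decisions Obey the Law Exactly?

Theorem 1 concerns the largest gain over all decisions with unit stakes, and it allows a constant factor. We now ask when one particular decision has diminishing returns with no such allowance.

Products, quotients and exponentials of vectors are taken coordinatewise. Write $P^e(x)=(P_i^e(x))_i$. The gain from a clue is

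$$V(w;e)=U(w)-\sum_xU\big(wP^e(x)\big).$$

A problem *obeys the exact law* if, at every prior, the gain from any two conditionally independent clues is at most the sum of their separate gains. For $u\in\mathbb R^k$, put

$$Q_u(w)=-\sum_{i,j}u_iu_jw_iw_j\,\partial_i\partial_jU(w).$$

Up to scale, this is the value of a very weak clue. Such local expansions are familiar from the theory of information costs [15].

**Theorem 4.** *A decision problem obeys the exact law if and only if $U$ is twice continuously differentiable on $(0,\infty)^k$ and every $Q_u$ is concave there. Moreover:*

1. *Under the exact law, the classes split into blocks $T$ with $U(w)=\sum_TU(w\mathbf 1_T)$. An action can be optimal at two beliefs of full support only if they are proportional on every block.*
2. *Suppose the loss is bounded, or that $k\ge3$ and the loss depends on the class only through "class 1 versus the rest". Then the exact law holds only if all evidence is worthless.*
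3. *For $k=2$, the exact law holds if and only if, for some nonnegative measure $\nu$ on $(0,\infty)$,*

$$U(w)=w_1U(1,0)+w_2U(0,1)+\int\min\{w_1,sw_2\}\Big(2+\Big|\log\frac{w_1}{sw_2}\Big|\Big)\,\nu(ds).$$

For logarithmic loss, $Q_u(w)=\min_z\sum_iw_i(u_i-z)^2$ is concave, which recovers [5]. Part 1 says that every example is a form of probability forecasting: the best action must reveal the whole posterior within each block.

### 7.1 Proof of Theorem 4

The gain from two clues $e,e'$ is $V(w;e')+\sum_yV(wP^{e'}(y);e)$. Every splitting of $w$ into two nonnegative vectors arises from a binary clue $e'$. The exact law therefore says that each $V(\cdot\,;e)$ is superadditive. By homogeneity, this is the same as concavity.

**Necessity.** For small $t>0$, take the binary clue with likelihood vectors $(1\pm tu)/2$. The function

$$t^{-2}\big[2U(w)-U(w(1+tu))-U(w(1-tu))\big]$$

is then nonnegative and concave in $w$. As $t\to0$, it converges to $Q_u$ in the sense of distributions on the open orthant.

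On a compact subset of the open orthant, the maximum of a nonnegative concave function is at most a fixed multiple of its minimum. Convergence of integrals thus makes the family locally bounded, and hence locally uniformly Lipschitz. A subsequence converges locally uniformly, so $Q_u$ is a continuous concave function. By polarization, all second distributional derivatives of $U$ are continuous. Hence $U$ is twice continuously differentiable.

**Sufficiency.** Suppose first that all likelihoods of $e$ are positive. Choose a positive probability vector $r$ on its outcomes and write $P^e(x)=r(x)(1+u^x)$. Then $\sum_xr(x)u^x=0$, so Taylor's formula gives

$$V(w;e)=\sum_xr(x)\int_0^1(1-t)\,Q_{u^x/(1+tu^x)}\big(w(1+tu^x)\big)\,dt.$$

This is concave in $w$. Zero likelihoods and boundary beliefs follow by continuity.

**Part 1.** Each $Q_u$ is nonnegative and concave, so it vanishes everywhere if it vanishes at one interior point. The positive semidefinite form $u\mapsto Q_u(w)$ therefore has the same kernel $N$ at every $w$. By homogeneity, $N$ contains the constant vectors.

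If $u\in N$, the Hessian at every point $w$ annihilates $uw$. Thus $\nabla U$ is constant along $t\mapsto we^{tu}$. Conversely, if $\nabla U(w')=\nabla U(w)$, concavity makes $U$ affine between the two points, and so $w'/w\in N$.

It follows that $e^{su+tv}\in N$ whenever $u,v\in N$. Differentiating in $s$ and $t$ at zero gives $uv\in N$. So $N$ is a subalgebra of $\mathbb R^k$ containing the constants. Such a subalgebra consists of the vectors that are constant on the blocks of a partition.

Rescaling the blocks by positive numbers $s_T$ leaves $\nabla U$ unchanged. By Euler's identity, $U(\sum_Ts_Tw\mathbf 1_T)$ is then linear in $(s_T)$, and continuity gives the stated decomposition. Finally, an action optimal at an interior point $w$ has loss vector $\nabla U(w)$. If it is also optimal at $w'$, then $w'/w\in N$, as required.

**Part 2.** Suppose that class $i$ shares its block with another class. Fix the other coordinates at positive values. The function $-w_i^2\,\partial_i^2U$ is positive and concave in $w_i$, so it is at least $\gamma w_i$ on $(0,1]$ for some $\gamma>0$. Integration gives

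$$\partial_iU\ge\gamma\log(1/w_i).$$

Since $\partial_iU\le\sup_a\ell(a,i)$, the loss is unbounded. A bounded loss therefore has only singleton blocks. Then $U$ is linear and every gain is zero.

In the one-versus-rest case, moving weight between any two classes other than class 1 leaves $\nabla U$ unchanged. For $k\ge3$, the resulting ratios $w'/w\in N$ separate every pair of classes. Again all blocks are singletons.

**Part 3.** Subtract the linear term from $U$, and put $h(x)=U(x,1)$ and $q(x)=-x^2h''(x)$. For two classes, $Q_u(w)=(u_1-u_2)^2w_2\,q(w_1/w_2)$. The criterion thus says that $q$ is concave. A nonnegative concave function on $(0,\infty)$ has the form

$$q(y)=q_0+q_1y+\int\min\{y,s\}\,\nu(ds),\qquad q_0,q_1\ge0,\quad\nu\ge0.$$

Since $h(0)=0$ and $h(x)/x\to0$ at infinity,

$$h(x)=\int_0^\infty\min\{x,y\}\,\frac{q(y)}{y^2}\,dy.$$

Finiteness forces $q_0=q_1=0$. The representation now follows from Tonelli's theorem and the identity

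$$\int_0^\infty\frac{\min\{x,y\}\min\{y,s\}}{y^2}\,dy=\min\{x,s\}\big(2+|\log(x/s)|\big).$$

Conversely, each function in the mixture has the concave $q(x)=\min\{x,s\}$, and the exact law is preserved by nonnegative mixtures. **Q.E.D.**

## 8. Philosophical implications and conclusion

The belief that evidence eventually saturates contains several claims, and they have different answers. For a particular decision, exact diminishing returns are rare: no problem with bounded losses obeys the law unless evidence is useless to it. For a yes-or-no hypothesis that begins no more likely than its negation, the identity of [1] marks exactly where two bodies of evidence are guaranteed to be substitutes. For the posterior as a whole, the law holds up to a constant, whatever the number of classes and however the questions are chosen.

These conclusions assume that clues are independent given the true class. The constants of Theorem 1 are far apart, and we have not tried to optimize them. The stopping rule has its best constant: once every remaining clue costs at least twice the movement expected from it, no sequential inquiry can repay its cost in any decision with unit stakes.
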